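# Crowdsourcing Perpetual Exploration: When First Best Is Incentive Compatible under Changing Quality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A review platform can persuade self-interested consumers to explore by limiting what it discloses. When qualities change, exploration may never end, and one might expect incentives to cause a permanent welfare loss. We study identical myopic consumers who know their arrival times, and any number of providers whose finitely-valued outcomes follow independent stationary processes. For hidden Markov providers and every discount factor, the first-best policy is incentive compatible in each of its steady states. Our main result concerns a platform that starts without data. An exactly incentive-compatible policy attains the long-run first best over an explicit set of providers and, barring one tie, no incentive-compatible policy ever uses another provider. When old reviews have bounded value, as they do if qualities are redrawn at constant positive rates, the total loss relative to that first best is bounded uniformly in the horizon and the discount factor. An arbitrarily small expected subsidy budget extends both guarantees to all providers. Full disclosure can lose almost all of this surplus, and the subsidy result fails without independence.

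*Key words:* incentivized exploration, information provision, restless bandits, first best

## 1. Introduction

Restaurants change chefs, hotels change owners, and physicians change practices. A platform that guides consumers among such providers must keep sending some consumers to providers that currently look inferior, or it will never learn that they have improved. Each consumer would prefer someone else to make these visits.

Papanastasiou, Bimpikis and Savva (2018; henceforth PBS) study this conflict when qualities are fixed. They show that coarse recommendations can restore first best when one of two providers has known quality. When both qualities are unknown, first best typically fails, and the optimal policy solves an intractable linear program. They close by asking, among other things, how a platform should disclose information when qualities change.

Changing quality appears to make the conflict much worse. With fixed qualities, exploratory visits can be spread thinly among recommendations that consumers are happy to follow, and this only delays learning. With changing qualities, first best may require a constant fraction of consumers to explore forever, so slower exploration is a permanent cost. Moreover, the first-best policy solves a restless bandit problem, and we have no formula for it against which to check incentives.

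We show that, for independent providers, *optimality itself supplies the incentives*. Suppose that consumers who are sent to provider $i$ would on average prefer provider $j$. The designer could send them to $j$ and feed his algorithm simulated reviews of $i$. By independence, the algorithm's treatment of all other providers would be statistically unchanged, so surplus would rise. An optimal policy therefore satisfies every incentive constraint on average over time.

We first apply this observation to a mature platform with hidden Markov providers. In a steady state, time averages and date-by-date constraints coincide. The first-best policy is then exactly incentive compatible, for every discount factor and without commitment (Theorem 1).

We then turn to a platform that starts without data, and determine its optimal long-run surplus for arbitrary independent stationary providers (Theorem 2). Apart from one tie, an explicit threshold rule identifies the providers that can ever be recommended. On that set, information alone attains the long-run first best. If old reviews have bounded value, the platform adopts a first-best policy by a fixed date, and its total loss is bounded. Thus the only lasting obstacle is a provider that nobody can be induced to try once.

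Any positive expected subsidy budget removes that obstacle (Theorem 3). We also show that the platform can publish all reviews after a delay when providers are suitably mixing Markov chains, and that any finite-horizon heuristic can take the place of the first-best policy. Finally, we allow providers to make a hidden one-time choice of technology, using subsidies that vanish per consumer.

## 2. Related Literature

Exploration through information design originates with Kremer et al. (2014), Che and Hörner (2018), and PBS. Mansour et al. (2020) obtain optimal regret rates by hiding exploration among exploitation. Mansour et al. (2022) compete with the best explorable actions, and Sellke and Slivkins (2023) show that Thompson sampling is incentive compatible after a warm start when priors are independent. Qualities are fixed in all of this work. We borrow three of its ideas: explorability, hidden exploration, and geometric growth of an initially small exploration probability. Here, what grows is the probability of running an entire first-best policy, which must then sustain itself indefinitely.

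The closest work on changing environments is Ramalingam et al. (2026). They observe that incentive compatibility under uncertain arrival times is a swap-regret condition, and they derive approximate equilibria from regret bounds when rewards drift slowly. Their designer need not know the prior. Ours does, and in return we obtain exact incentives at known arrival times, with no restriction on the speed of change, against the Bayes-optimal benchmark. Kremer et al. (2014) had noted, for two actions, that uniform arrival beliefs align consumers with the planner. With two actions, disobeying one recommendation amounts to always choosing the other action. With more actions it also destroys information that the policy uses, which is the difficulty that Lemma 1 resolves.

Vasal et al. (2018) and Chakraborty and Chen (2024) study changing environments with payments, the instrument that Frazier et al. (2014) analyze for fixed qualities. Meigs et al. (2020) design information for a two-road network with one changing road. Immorlica et al. (2020) and Koh and Li (2026) study disclosure of subsets of reviews under fixed qualities.

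Our reduction for heuristics is in the spirit of Hartline and Lucier (2010), who use resampling from independent priors to turn algorithms into mechanisms with payments. Our treatment of strategic providers uses statistical reviews as in Radner (1985).

## 3. Model Description

The providers are $N=\{1,\dots,n\}$, with $n\ge2$. A consumer who uses provider $i$ in period $t\in\{1,2,\dots\}$ receives an outcome $Y_t^i$ in a fixed finite subset of $[0,1]$ and reports it to the platform. Unless stated otherwise, we assume that

> the processes $Y^i=(Y^i_t)_{t\ge1}$, $i\in N$, are mutually independent, and each is stationary.

Their laws are common knowledge, and visits do not affect them. We write $m_i=E[Y_t^i]$ and label providers so that $m_1\ge\dots\ge m_n$. Ergodicity is not required, so the model allows fixed unknown qualities and unknown rates of change.

A provider is *hidden Markov* if it has an unobserved Markov state, with kernel $P_i$ and stationary law $\mu_i$, and each outcome is drawn independently from a distribution determined by the current state. Our leading example is the *turnover model*. Outcomes are Bernoulli, and in each period provider $i$'s success probability is redrawn from a Beta prior with probability $\rho_i>0$. Setting $\rho_i=0$ gives the model of PBS.

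One consumer arrives in each period. She knows the date and the designer's policy, observes the platform's message, and maximizes her expected outcome. The designer commits to his policy and maximizes consumer surplus.

## 4. Analysis Preliminaries

**Recommendation Policies** As in Lemma 1 of PBS, each message can be replaced by the choice it induces. A *policy* $g$ therefore selects a provider $A_t$ as a function of past reviews and a private random seed that is independent of the outcomes. Define

$$u_t(g)=E[Y_t^{A_t}],\qquad U_T(g)=\sum_{t\le T}u_t(g),\qquad d_t^{ij}(g)=E\big[(Y_t^i-Y_t^j)\mathbf 1\{A_t=i\}\big].$$

**Definition 1.** A policy is an *incentive-compatible recommendation policy* (ICRP) if $d_t^{ij}(g)\ge0$ for all $t,i,j$.

A *record* $h=(a_1,y_1,\dots,a_\ell,y_\ell)$ is a possibly empty list for which the event $\{Y_s^{a_s}=y_s,\ s\le\ell\}$ has positive probability. Let $r(h)$ be the mean of the vector $Y_{\ell+1}$ given that event. Under any policy, the conditional mean of the current outcome vector, given the seed and the record $h$, is $r(h)$. A *myopic* recommendation selects a largest coordinate of $r(h)$. On any event known to the platform, it contributes nonnegatively to every $d_t^{ij}$.

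For $S\subseteq N$, an *$S$-policy* may use any provider but bases its decisions only on its seed and on reviews of providers in $S$. The following lemma drives the analysis. All proofs are in the Appendix.

**Lemma 1 (Replacement).** *Suppose that providers are independent, though not necessarily stationary. For every $S$-policy $g$ and all $i\ne j$, there is an $(S\setminus\{i\})$-policy $g^{i\to j}$ such that*

$$u_t(g^{i\to j})=u_t(g)-d_t^{ij}(g)\qquad\text{for all }t.$$

*This policy never uses $i$, and in each period it uses every other provider with at least the probability that $g$ does.*

**First Best** Let $V_T(S)$ be the largest value of $U_T$ over $S$-policies, ignoring incentives. Restarting a policy shows that $V_T(S)$ is superadditive in $T$. Hence

$$W(S):=\lim_T V_T(S)/T=\sup_T V_T(S)/T.$$

The long-run first best is $W(N)$. For a discount factor $\delta\in[0,1)$, the payoff is

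$$\pi_\delta(g)=\sum_t\delta^{t-1}u_t(g)=(1-\delta)\sum_T\delta^{T-1}U_T(g),\tag{1}$$

and $\pi_\delta^*$ denotes its unconstrained maximum. Let $V_T(S\mid h)$ be the optimal value of $S$-policies over the $T$ periods that follow record $h$, conditional on $h$.

**Definition 2.** Information is *perishable* if there is an $H\ge1$ such that $V_T(S\mid h)\le V_T(S)+H$ for all $S,T,h$.

In words, old reviews have bounded total value.

**Lemma 2.** *Information is perishable if each provider is hidden Markov and satisfies one of the following:*

*(a) $P_i(x,\cdot)\ge\rho_i\mu_i(\cdot)$ for every state $x$, where $\rho_i>0$;*

*(b) the chain is finite, irreducible and aperiodic, and each of the provider's outcomes has positive probability in every state.*

*If all providers satisfy (a), as in the turnover model, one can take $H=\sum_i1/\rho_i$.*

**Lemma 3.** *Suppose that information is perishable, and fix $S$.*

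*(i) Every $S$-policy has expected surplus at most $\ell W(S)+H$ in any $\ell$ consecutive periods. Moreover, $V_T(S)\ge TW(S)-H$.*

*(ii) Some $S$-policy has expected surplus at least $\ell W(S)-2H$ in any $\ell$ consecutive periods, for every $\ell$.*

## 5. Simple Case: A Mature Platform

### 5.1. First Best in Steady State

With hidden Markov providers, the platform's state $x_t$ is its list of posteriors over the providers' current states. A stationary rule is *first best* if it maximizes discounted surplus from every state. A *steady state* of the rule is an invariant distribution of $x_t$. A mature platform begins with $x_1$ drawn from this distribution. Consumers know the distribution but not the draw.

**Theorem 1.** *Suppose that providers are independent and hidden Markov, and fix any $\delta\in[0,1)$. Every first-best stationary rule is an ICRP in each of its steady states.*

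*A first-best rule with a steady state exists, possibly randomizing at ties, if the hidden state spaces are compact metric, the kernels are Feller, and the outcome probabilities are continuous in the state.*

The last conditions hold for finite chains and for the turnover model. The theorem needs no knowledge of the shape of the optimal rule, and no patience on the designer's part.

### 5.2. Comments

**Commitment** The designer in Theorem 1 obtains his unconstrained optimum from every state, so he never wishes to deviate. The outcome is also an equilibrium when recommendations are cheap talk.

**Uncertain Arrival Times** The consumer's own uncertainty can do the averaging in place of a steady state.

**Proposition 1.** *Suppose that providers are independent, though not necessarily stationary. Let $w$ be a probability distribution over dates. If $g$ maximizes $\sum_tw_tu_t$, then $\sum_tw_td_t^{ij}(g)\ge0$ for all $i,j$.*

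A consumer who believes that her arrival date is an independent draw from $w$ therefore follows $g$. In the model of PBS, the Gittins policy is incentive compatible under the belief $w_t=(1-\delta)\delta^{t-1}$, for all priors and any number of providers.

## 6. General Case

We now return to consumers who know the date and a platform that starts without reviews.

### 6.1. The Optimal Long-Run Surplus

Let $\mathcal K_k$ be the convex hull of the vectors $r(h)$ over records that use only providers $1,\dots,k$. Set

$$\theta_k=\inf_{z\in\mathcal K_k}\ \max_{j\le k}z_j .$$

This measures how pessimistic a consumer can be made about the first $k$ providers simultaneously. We take a convex hull because bad news fades, so the designer may need to pool bad news about different providers in one message.

Let $k^*$ be the first $k<n$ with $m_{k+1}\le\theta_k$, and let $k^*=n$ if there is none. We call $F=\{1,\dots,k^*\}$ the *explorable* set.

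After any record on $F$, some provider in $F$ is at least as attractive as every outsider. Hence $W(F)$ is also the long-run first best of a market that contains only $F$.

In the turnover model with given priors, $F=N$ whenever the $\rho_i$ are small enough. Indeed, at $\rho=0$, a record with many failures of each of the first $k$ providers puts their means below $m_n$, and the means after that record are continuous in $\rho$.

**Theorem 2.** *Suppose that providers are independent and stationary.*

*(i) There is an ICRP $g$ with $U_T(g)/T\to W(F)$.*

*(ii) If information is perishable, there are an ICRP $g$ and a constant $C_0$ such that $U_T(g)\ge TW(F)-C_0$ for all $T$. In particular, if $F=N$, this one policy satisfies*

$$V_T(N)-U_T(g)\le C_0\quad\text{and}\quad\pi_\delta^*-\pi_\delta(g)\le C_0\qquad\text{for all }T\text{ and }\delta.$$

*(iii) Unless $k^*<n$ and $m_{k^*+1}=\theta_{k^*}$, every ICRP almost surely uses only providers in $F$. Thus $W(F)$ is the optimal incentive-compatible long-run surplus.*

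Here and below, constants depend on the outcome laws.

### 6.2. Launching a First-Best Policy

Say that an $S$-policy $f$ has *margin* $(\sigma,C)$, where $\sigma,C>0$, if

$$\sum_{t=a+1}^{a+\ell}d_t^{ij}(f)\ge\sigma\ell-C\qquad\text{for all }i\in S,\ j\ne i,\ a\ge0,\ \ell\ge1.\tag{2}$$

Choose a minimal set $S$ whose reviews suffice to attain $W(F)$. Each $i\in S$ then has a positive marginal contribution $W(S)-W(S\setminus\{i\})$. When information is perishable, Lemmas 1 and 3 turn these contributions into a margin for a first-best policy.

Such a policy may still violate incentives at particular dates. The designer deals with this by concealing the date at which he starts it.

**Definition 3 (Launch).** Let $f$ be an $S$-policy with margin $(\sigma,C)$, and put $L=\lceil2C/\sigma\rceil$. Fix a base policy $b$ and integers $t_0\ge0$ and $K\ge1$. Define

$$B_k=\{t_0+kL+1,\dots,t_0+(k+1)L\}\quad(0\le k\le K),\qquad T_0=t_0+(K+1)L.$$

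The *launch* of $f$ from $b$ is the following policy.

1. Privately select $B_0$ with probability $2^{-K}$, or $B_k$ with probability $2^{k-1-K}$ for $k\ge1$. Draw $\tau$ uniformly from the selected block.
2. Follow $b$ before $\tau$. From $\tau$ onward, run a fresh copy of $f$.
3. Whenever $f$ names a provider outside $S$, recommend myopically instead and withhold the review from $f$.

**Lemma 4.** *Let $g$ be a launch, and suppose that $d_t^{ij}(b)\ge0$ for all $i,j$ and all $t>t_0$.*

*(i) For $t>t_0$ and $j\ne i$, we have $d_t^{ij}(g)\ge0$, except possibly when $t\in B_0$ and $i\in S$. In that case,*

$$d_t^{ij}(g)\ge\tfrac12d_t^{ij}(b)-2^{-K}C/L.$$

*(ii) For $t>T_0$, $i\in S$ and $j\ne i$, we have $d_t^{ij}(g)\ge C/L$.*

*(iii) For $T\ge t_0$, we have $U_T(g)\ge U_{t_0}(b)+U_{(T-T_0)^+}(f)$.*

The probability that $f$ has started doubles in each block, because runs that are already established cover the incentive deficit of an equal mass of new runs. Only the first block needs outside support, and the amount needed is exponentially small in $K$. Explorability provides it.

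**Lemma 5.** *Suppose that $S\subseteq F$ and that some $S$-policy has a margin. For every $L$, there are an ICRP $b$ and a date $t_0$ such that $d_t^{ij}(b)>0$ for all $i\in S$, $j\ne i$ and $t_0<t\le t_0+L$.*

### 6.3. The Cost of Full Disclosure

Under full disclosure, the platform can lose almost all of the surplus in Theorem 2.

**Example 1.** Fix $m\in(0,1/2]$, $\rho\in(0,1)$ and $\alpha\in(0,1/50]$. Each outcome equals the provider's current state. Provider 1's state is redrawn with probability $1/2$ per period. A draw equals $0$ with probability $\alpha$, and $3m/2$ otherwise. Every other provider's state is redrawn from Bernoulli$(m)$ with probability $\rho$ per period.

If providers $2,\dots,k$ and then provider 1 all yield $0$, their means are all below $m$. Hence $F=N$. In a cycle of $M$ periods, the designer can try providers $2,\dots,n$ once each and then stay with one that succeeded. Thus

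$$W(N)\ge(1-n/M)\big(1-(1-m)^{n-1}\big)(1-\rho)^M.$$

Choosing $n$, then $M$, then $\rho$ makes this at least $1-m$. By Theorem 2, an ICRP attains $W(N)$.

Now disclose every review, and allow subsidies with any finite expected total. Provider 1's posterior mean is at least $\frac34m_1>1.1m$ unless $Y_{t-1}^1=0$. Call another provider *cold* if it is untried or its last review is $0$, and *warm* otherwise. A cold provider has mean at most $m$, so visiting it requires either $Y_{t-1}^1=0$ or a subsidy of at least $m/10$. Cold visits therefore have long-run expected frequency at most $\alpha$.

Each warm spell starts with a cold visit, and each warm visit ends the spell with conditional probability at least $\rho/2$. Long-run surplus is thus at most $3m/2+\alpha(1+2/\rho)$, which is below $2m$ for small $\alpha$. The ratio $2m/(1-m)$ tends to zero with $m$.

## 7. Extensions

### 7.1. Arbitrarily Small Subsidies

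Following §7.2 of PBS, let a recommendation of $i$ in period $t$ carry a subsidy $\kappa_t^i\ge0$. Its expected cost is $s_t^i=\kappa_t^iP(A_t=i)$. Incentive compatibility becomes $d_t^{ij}+s_t^i\ge0$. The *outlay* is the undiscounted sum $\sum_{t,i}s_t^i$.

**Theorem 3.** *Suppose that providers are independent and stationary, and let $\varepsilon\in(0,1]$. The constants below do not depend on $\varepsilon$.*

*(i) Some incentive-compatible policy with outlay at most $\varepsilon$ has $U_T/T\to W(N)$.*

*(ii) If information is perishable, the policy can be chosen so that $V_T(N)-U_T\le C_1(1+\ln(1/\varepsilon))$ for all $T$.*

*(iii) If, in addition, $W(F)<W(N)$ and $m_{k^*+1}<\theta_{k^*}$, then every incentive-compatible policy with outlay at most $\varepsilon$ has $V_T(N)-U_T\ge c_2\ln(1/\varepsilon)-C_2$ for all large $T$, where $c_2>0$.*

Payments are made only during the first block. Without independence, they may be needed forever.

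**Example 2.** Let $Z_t$ be independent fair bits, and set

$$Y_t^1=Z_t,\qquad Y_t^2=1-Z_t,\qquad Y_t^3=(4Z_{t+1}+2Z_{t+2}+Z_{t+3})/56.$$

A visit to provider 3 reveals the next three bits, so first best is at least $3/4$ per period. Since $Y_t^3\le1/8$, averaging the two constraints for provider 3 gives $s_t^3\ge\frac38P(A_t=3)$. Subsidies of $o(T)$ over $T$ periods therefore buy only $o(T)$ expected visits to it. Without such a visit in the last three periods, $Z_t$ is conditionally fair. Long-run surplus is then at most $1/2$.

### 7.2. Publishing Old Reviews

PBS suggest that a platform facing changing quality might forget old reviews. We show that random forgetting allows it to *publish* them.

**Proposition 2.** *Suppose that providers are independent and satisfy the conditions of Lemma 2. There is a constant $C_3$ such that, for every sufficiently large $D$, some policy without subsidies satisfies*

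$$\liminf_T U_T/T\ge W(F)-C_3/D$$

*and is incentive compatible even if the period-$t$ consumer sees the complete record through period $t-D$.*

### 7.3. Using a Heuristic

The first-best policy may be hard to compute. The designer can instead start from any heuristic, such as the index rule of Whittle (1988), run for a fixed number of periods.

**Proposition 3.** *Suppose that providers are independent and stationary. Let $f$ be any policy with $U_M(f)=Mv$, and let $\eta,\varepsilon\in(0,1)$. At most $n$ replacements, followed by repetition and a launch, yield an incentive-compatible policy with outlay at most $\varepsilon$ and $\liminf_TU_T/T\ge v-\eta$. The launch ends by period*

$$\lceil4nM/\eta\rceil\,\big(1+\lceil\log_2(2nM/\varepsilon)\rceil\big).$$

*If $f$ is an $F$-policy, the same surplus is attainable without subsidies, possibly with a later launch.*

### 7.4. Providers That Choose Their Quality

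Suppose that, after the designer commits and before period 1, each provider $i$ privately chooses a technology $e_i$ from a finite set. Its technologies give distinct stationary ergodic laws for $Y^i$, and providers are independent given their choices. Technology $e_i$ costs $c_i(e_i)\ge0$ per period, and each provider has a free technology. Provider $i$ maximizes

$$\liminf_T\frac1T\sum_{t\le T}P(A_t=i)-c_i(e_i).$$

We consider equilibria in which technology choices are pure and consumers anticipate them correctly.

Call $v$ *viable* if, under some profile $e$, there are policies $f_k$ and horizons $M_k$ such that $U_{M_k}(f_k)/M_k\to v$ and each provider's expected share of the $M_k$ visits has lower limit at least $c_i(e_i)$. Let $W^P$ be the largest viable value, which exists by a diagonal argument. It is the value of a planner who dictates both technologies and visits, subject only to providers breaking even.

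**Proposition 4.** *In this model, every such equilibrium has $\limsup_TU_T/T\le W^P$. Some policy admits such an equilibrium in which $U_T/T\to W^P$ and expected subsidies over the first $T$ periods are $o(T)$.*

## 8. Conclusion

For independent stationary providers, perpetual exploration need not cause a perpetual incentive cost. Barring a tie, consumer incentives determine which providers can ever be tried, and they impose no further limit on long-run surplus. The reason is that a provider whose recommendations consumers would reject could be profitably replaced by a simulation.

Our results do not identify the exact optimal policy from a cold start at a fixed discount factor, and the constant in Theorem 2 may be large. Two further questions remain open. One is which forms of correlation preserve first best, given that Example 2 rules out a general extension. The other is what happens when providers can revise their effort in response to the platform.

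## Appendix: Proofs

**Proof of Lemma 1** Use the seed to generate an independent copy $\tilde Y^i$ of $Y^i$. Let $\tilde A_t$ be the choices of $g$ when it is run on the outcomes $(\tilde Y^i,Y^{-i})$. Define $g^{i\to j}$ to use $j$ when $\tilde A_t=i$, and to use $\tilde A_t$ otherwise. In the first case it gives $g$ the simulated review and discards the real one. In the second case it has the real review that $g$ needs. It is therefore an $(S\setminus\{i\})$-policy.

By independence, $(\tilde A,Y^{-i})$ has the same law as $(A,Y^{-i})$. This gives the claim about usage, and also

$$u_t(g^{i\to j})=E[Y_t^j\mathbf 1\{A_t=i\}]+\sum_{l\ne i}E[Y_t^l\mathbf 1\{A_t=l\}]=u_t(g)-d_t^{ij}(g).\qquad\square$$

**Proof of Lemma 2** For each $i$, there are $k_i\ge1$ and $\gamma_i>0$ with the following property. From any initial law, after $k_i$ periods and given any reviews from those periods, the law of $i$'s state dominates $\gamma_i\mu_i$.

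Under (a), take $k_i=1$ and $\gamma_i=\rho_i$. Under (b), choose $k_i$ and $c>0$ with $P_i^{k_i}(x,\cdot)\ge c\mu_i$ for all $x$, and let $p>0$ be the smallest outcome probability. The joint probability of the reviews and final state $x'$ is at least $p^{k_i}c\mu_i(x')$, so $\gamma_i=p^{k_i}c$ works.

Fix $S$ and $i$, and write $k=k_i$. For a product law $\nu$ of the hidden states, let $v_T(\nu)$ be the optimal $T$-period value of $S$-policies. As a maximum of affine functions, it is convex in $\nu_i$. Set

$$\Delta_T=\sup_\nu\,[v_T(\nu)-v_T(\mu_i,\nu_{-i})].$$

Clearly $\Delta_T\le k$ for $T\le k$. For $T>k$, run an optimal policy for $\nu$ for $k$ periods, and let $\nu'$ be the product posterior given the reviews it reads. Then $v_T(\nu)\le k+E[v_{T-k}(\nu')]$.

Starting from $(\mu_i,\nu_{-i})$, we can imitate these $k$ periods by simulating provider $i$ from $\nu_i$ and ignoring its real reviews. Hence $v_T(\mu_i,\nu_{-i})\ge E[v_{T-k}(\mu_i,\nu'_{-i})]$. Since $\nu_i'\ge\gamma_i\mu_i$, convexity gives

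$$v_{T-k}(\nu')\le v_{T-k}(\mu_i,\nu'_{-i})+(1-\gamma_i)\Delta_{T-k}.$$

Thus $\Delta_T\le k+(1-\gamma_i)\Delta_{T-k}$, and so $\Delta_T\le k_i/\gamma_i$. The posterior after any record is a product law. Replacing its coordinates one at a time proves the lemma with $H=\sum_ik_i/\gamma_i$. $\square$

**Proof of Lemma 3** We suppress $S$. Conditioning on the seed and the preceding record bounds the surplus of any $\ell$ consecutive periods by $V_\ell+H\le\ell W+H$. It follows that $V_{kT}\le k(V_T+H)$. Dividing by $k$ and letting $k\to\infty$ completes (i).

For (ii), let $f_M$ be a deterministic optimal policy for horizon $M$. For $T\le M$,

$$V_T+V_{M-T}\le V_M\le U_T(f_M)+V_{M-T}+H.$$

Hence $U_T(f_M)\ge TW-2H$. There are finitely many records of each length, so a diagonal subsequence of the $f_M$ converges to an $S$-policy $f$ that satisfies this bound for every $T$. Since $U_a(f)\le aW$, we obtain $U_{a+\ell}(f)-U_a(f)\ge\ell W-2H$. $\square$

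**Proof of Theorem 1** Let $g$ be the rule. Given $x_1=x$, providers are independent and $g$ is optimal. Comparing it with $g^{i\to j}$ gives $\sum_t\delta^{t-1}d_t^{ij}(g\mid x)\ge0$. Integrate over the steady state. The law of $(x_t,A_t)$ does not depend on $t$, and it determines $d_t^{ij}(g)$. Therefore $d_t^{ij}(g)$ is a nonnegative constant.

For existence, the space of platform states is compact and metrizable in the weak topology. Let $x^{i,y}$ be the next state after provider $i$ yields $y$. This update is continuous wherever $P(y\mid x,i)>0$. Consequently, for continuous $\varphi$, the function

$$Q\varphi(x,i)=\sum_yP(y\mid x,i)\,\varphi(x^{i,y})$$

is continuous. The Bellman operator thus preserves continuity, and the set $\mathcal O$ of pairs $(x,i)$ at which $i$ is optimal is closed.

Run any first-best rule, and take a weak limit point $\lambda$ of the time averages of the laws of $(x_t,A_t)$. It is supported on $\mathcal O$. By telescoping, $\int Q\varphi\,d\lambda=\int\varphi\,d\lambda$ for every continuous $\varphi$. The conditional law of $i$ given $x$ under $\lambda$, completed by optimal choices on a null set, is a first-best rule. The state marginal of $\lambda$ is invariant for it. $\square$

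**Proof of Proposition 1** By Lemma 1, $\sum_tw_td_t^{ij}(g)=\sum_tw_tu_t(g)-\sum_tw_tu_t(g^{i\to j})\ge0$. $\square$

**Proof of Lemma 4** Given $\tau=s$, the providers named by $f$ are those it would choose on $(Y_t)_{t\ge s}$. Step 3 does not alter them, since $f$ ignores reviews from outside $S$. The myopic recommendations contribute nonnegatively to every constraint and weakly raise expected surplus. Stationarity and $\tau\le T_0$ now give (iii). For $t>t_0$, stationarity also gives

$$d_t^{ij}(g)\ge P(\tau>t)\,d_t^{ij}(b)+\mathbf 1\{i\in S\}\sum_{s\le t}P(\tau=s)\,d_{t-s+1}^{ij}(f).$$

This settles the case $i\notin S$.

Let $i\in S$, and let $q_k$ be the probability of block $B_k$. By (2), a block that ends before $t$ contributes at least $q_k(\sigma L-C)/L\ge q_kC/L$ to the sum. A block that contains $t$ contributes at least $-q_kC/L$.

For $k\ge1$ we have $q_k=q_0+\dots+q_{k-1}$, so the sum is nonnegative on $B_k$. After $T_0$, it is at least $C/L$. On $B_0$, it is at least $-2^{-K}C/L$, while $P(\tau>t)\ge1/2$. $\square$

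**Proof of Lemma 5** A random mixture of ICRPs is an ICRP. So is an ICRP that is delayed by first recommending provider 1 for a fixed number of periods and ignoring those reviews. Hence:

(∗) If each of finitely many constraints $(i,j)$ is strict at some date under some ICRP, then for every $\ell$, a single ICRP makes all of them strict at $\ell$ consecutive dates.

We prove the following claim by induction on $k\le k^*$.

*Claim.* If $z\in\mathcal K_k$ and $z_i=\max_jz_j$, then some ICRP has, at some date, $d_t^{ij}>0$ for every $j$ with $z_j<z_i$.

*Step 1.* We show that any finite sequence in $\{1,\dots,k\}$ is recommended at fixed consecutive dates by some ICRP, on a positive-probability event that depends only on the seed. This is trivial for $k=1$.

For $2\le i\le k$, we have $m_i>\theta_{i-1}$. Thus some $z\in\mathcal K_{i-1}$ has $z_j<m_i=z_i$ for $j<i$. By independence, $z_j=m_j\le m_i$ for $j>i$. The claim for $i-1$ and (∗) give an ICRP with $d_t^{ij}\ge\lambda>0$ for all $j<i\le k$, on an interval as long as the sequence.

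Consider the nonadaptive policy that recommends the sequence on this interval and provider 1 elsewhere. Its values $d_t^{ij}$ can be negative only on the interval and for $j<i\le k$, and they are at least $-1$. Mixing it in with probability $\lambda/(1+\lambda)$ gives the required ICRP.

*Step 2.* Write $z=\sum_h\alpha_hr(h)$ as a finite convex combination. For each $h$, take the ICRP from Step 1 for its sequence of providers. Delay these policies so that all the sequences end in the same period $t-1$, and mix them uniformly.

Let $\Omega_h$ be the event that the policy for $h$ is selected, its seed event occurs, and the outcomes along the sequence match $h$. These events are disjoint and have positive probability. By stationarity, $E[Y_t\mid\Omega_h]=r(h)$. Thin them with independent coins so that their probabilities are proportional to $\alpha_h$. The union $\Omega$ of the thinned events satisfies $E[Y_t\mid\Omega]=z$.

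In period $t$, recommend $i$ on $\Omega$. Recommend myopically off $\Omega$ and in all later periods. This is an ICRP with $d_t^{ij}\ge P(\Omega)(z_i-z_j)$, which proves the claim.

*Step 3.* Let $f$ have margin $(\sigma,C)$, fix $i\in S$, and take $\ell>C/\sigma$. With $A_t$ denoting the choices of $f$, set

$$z=\frac{\sum_{t\le\ell}E[Y_t\mathbf 1\{A_t=i\}]}{\sum_{t\le\ell}P(A_t=i)}.$$

By (2), the denominator is positive and $z_i>z_j$ for all $j\ne i$. Since $S\subseteq F$, the choices of $f$ can be generated while every visit outside $F$ is diverted to provider 1. Each event $\{A_t=i\}$ is then determined by the seed and a record on $F$, so $z\in\mathcal K_{k^*}$. The claim and (∗) complete the proof. $\square$

**Proof of Theorem 2** Choose an inclusion-minimal $S\subseteq F$ with $W(S)=W(F)=:W$. Put

$$\sigma=\min_{i\in S}\,[W(S)-W(S\setminus\{i\})]\in(0,1],$$

with $\sigma=1$ if $S$ is empty.

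*Part (ii).* Let $f$ be the $S$-policy of Lemma 3(ii). For $i\in S$, $j\ne i$ and any $\ell$ consecutive periods, Lemmas 1 and 3 give

$$\sum d_t^{ij}(f)=\sum u_t(f)-\sum u_t(f^{i\to j})\ge(\ell W-2H)-\big(\ell W(S\setminus\{i\})+H\big)\ge\sigma\ell-3H.$$

Thus $f$ has margin $(\sigma,3H)$. Take $b$ and $t_0$ from Lemma 5. Neither depends on $K$, so by Lemma 4(i) the launch $g$ is an ICRP for large $K$. Lemma 4(iii) gives $U_T(g)\ge TW-T_0-2H$, a bound that is trivial for $T<t_0$. The remaining assertions follow from $V_T(N)\le TW(N)$ and (1).

*Part (i).* Let $\eta_k=2^{-k}\sigma$ for $k\ge1$, and choose $M_k$ with $V_{M_k}(S)\ge M_k(W-\eta_k)$. Let $f_k$ repeat fresh copies of an optimal $M_k$-period $S$-policy. Then $U_T(f_k)\ge T(W-\eta_k)-M_k$.

For $i\in S$ and $j\ne i$, the sequence $d_t^{ij}(f_k)$ has period $M_k$. By Lemma 1, its sum over one period is at least

$$V_{M_k}(S)-V_{M_k}(S\setminus\{i\})\ge M_k\sigma/2.$$

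Each term is at least $-1$, so $f_k$ has margin $(\sigma/2,2M_k)$.

Launch $f_1$ as in part (ii) to obtain an ICRP $g_1$. Suppose that $g_k$ is an ICRP obtained by launching $f_k$. By Lemma 4(ii), its constraints for $i\in S$ are eventually uniformly strict. We can therefore launch $f_{k+1}$ from $g_k$ with any sufficiently late starting parameter $t_k$, and with $K$ independent of $t_k$. The resulting ICRP $g_{k+1}$ satisfies

$$U_T(g_{k+1})\ge U_{t_k}(g_k)+(T-t_k)(W-\eta_{k+1})-R_k\qquad(T\ge t_k),$$

where $R_k$ does not depend on $t_k$.

Since $\liminf_TU_T(g_k)/T\ge W-\eta_k$, we can choose the $t_k$ increasing and so large that $U_{t_k}(g_k)-R_k\ge t_k(W-2\eta_k)$. Then $U_T(g_{k+1})\ge T(W-2\eta_k)$ for all $T\ge t_k$.

The policies $g_k$ and $g_{k+1}$ agree through period $t_k$, so they define a limiting ICRP $g$ with $\liminf_TU_T(g)/T\ge W$. Break myopic ties in favor of $F$. All the policies constructed then use only $F$, so $U_T(g)\le TW$.

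*Part (iii).* The case $F=N$ is immediate. Otherwise, put $\gamma=\theta_{k^*}-m_{k^*+1}>0$. For later use, we allow an outlay of at most $\varepsilon\ge0$.

Let $p_t$ be the probability that a provider outside $F$ has been used by period $t$, with $p_0=0$. For $i\notin F$, let $\Omega_i$ be the event that $A_t=i$ and that this is the first such use. If $P(\Omega_i)>0$, then $z=E[Y_t\mid\Omega_i]$ lies in $\mathcal K_{k^*}$. Hence $z_j-z_i\ge\gamma$ for some $j\in F$. The constraint $(i,j)$ gives

$$\gamma P(\Omega_i)\le P(A_t=i,\text{ an outsider was used before }t)+s_t^i.$$

Summing over $i\notin F$ yields $\gamma(p_t-p_{t-1})\le p_{t-1}+\varepsilon$. By induction,

$$p_t+\varepsilon\le\varepsilon(1+1/\gamma)^t.\tag{3}$$

Setting $\varepsilon=0$ shows that no ICRP leaves $F$. Every ICRP therefore has $U_T\le TW(F)$. $\square$

**Proof of Theorem 3** Repeat the constructions for Theorem 2(i) and (ii) with $N$ in place of $F$. For the first launch, take $t_0=0$ and let the base policy always recommend provider 1. By Lemma 4(i), the subsidies $s_t^i=\max_j(-d_t^{ij})^+$ vanish outside $B_0$ and total at most $nC2^{-K}$. Take $K=\lceil\log_2(nC/\varepsilon)\rceil$. Later launches need no subsidies, which proves (i). With perishable information, $C=3H$ and the loss is at most $(K+1)L+2H$, which proves (ii).

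For (iii), let $t=\lfloor\ln(1/\varepsilon)/(2\ln(1+1/\gamma))\rfloor$. By (3), $p_t\le\sqrt\varepsilon$. Through period $t$, the policy agrees with an $F$-policy except with probability $p_t$, so $U_t\le tW(F)+t\sqrt\varepsilon$. For $T\ge t$, Lemma 3(i) gives

$$V_T(N)-U_T\ge t\big(W(N)-W(F)-\sqrt\varepsilon\big)-2H.$$

Since $t\sqrt\varepsilon$ is bounded uniformly in $\varepsilon$, the result follows. $\square$

**Proof of Proposition 2** Take $S,\sigma,f$ from the proof of Theorem 2(ii). Let $f_\alpha$ restart $f$ with a fresh seed at the beginning of each period, independently with probability $\alpha\le\sigma/(6H)$.

Restarts cut $\ell$ consecutive periods into at most $1+\alpha\ell$ pieces in expectation. Apply the bounds for $f$ to each piece, conditional on the restart dates. This shows that $f_\alpha$ has margin $(\sigma/2,3H)$ and long-run surplus at least $W(F)-2H\alpha$. By Lemmas 4 and 5, we can launch it as an ICRP with a final date $T_0$ that does not depend on $\alpha$.

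For large $D\ge2T_0$, set $M=\lfloor D/2\rfloor$ and $\alpha=\ln(16/\sigma)/M$. The surplus bound follows. Consumers with $t\le D$ see no reviews, so they obey.

Fix $t>D$ and a published record $h$. Myopic recommendations still contribute nonnegatively given $h$, so it suffices to consider the event that $f_\alpha$ names some $i\in S$. Periods $t-M+1,\dots,t$ all follow $T_0$. Independently of $h$ and the outcomes, the last restart occurs in period $t-a+1$ with probability $\alpha(1-\alpha)^{a-1}$, for $1\le a\le M$.

Both conditions of Lemma 2 imply uniform convergence of the hidden chain to its stationary law. Hence the law of $(Y_s)_{s>t-M}$ given $h$ is within total variation distance $\beta_D$ of its unconditional law, where $\beta_D\to0$ uniformly in $t$ and $h$. The conditional value of constraint $(i,j)$ is therefore at least

$$\sum_{a\ge1}\alpha(1-\alpha)^{a-1}d_a^{ij}(f)-2(1-\alpha)^M-2\beta_D.$$

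By summation by parts and (2), the series is at least $\sigma-3H\alpha\ge\sigma/2$. Also $2(1-\alpha)^M\le\sigma/8$. The expression is positive for large $D$. $\square$

**Proof of Proposition 3** Start with $S=N$, or with $S=F$ if $f$ is an $F$-policy. While some $i\in S$ and $j\ne i$ satisfy $\sum_{t\le M}d_t^{ij}(f)<\eta M/n$, replace $f$ by $f^{i\to j}$ and delete $i$ from $S$. There are at most $n$ steps. By Lemma 1, together they reduce $U_M$ by at most $\eta M$.

Repeating fresh copies of the final $M$-period policy gives an $S$-policy with margin $(\eta/n,2M)$. Launch it as in the proof of Theorem 3. If $S\subseteq F$, Lemma 5 provides a launch without subsidies. $\square$

**Proof of Proposition 4** A provider can secure a nonnegative payoff with its free technology. In equilibrium, its share therefore covers its cost, so $\limsup_TU_T/T$ is viable. This proves the upper bound.

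Let $e$ and $(f_k,M_k)$ attain $W^P$. We claim that

$$\liminf_k\frac1{M_k}\sum_{t\le M_k}d_t^{ij}(f_k)\ge0\qquad\text{for all }i\ne j.\tag{4}$$

Otherwise, these averages converge to some $-\xi<0$ along a subsequence. The policies $f_k^{i\to j}$, which simulate technology $e_i$, then have limiting average surplus $W^P+\xi$. They never use $i$, and they weakly increase every other share. Switching $i$ to its free technology makes $W^P+\xi$ viable, a contradiction.

Divide time into epochs. Epoch $k$ starts with an audit of $k$ consecutive visits to each provider. Any two of a provider's technologies assign different probabilities to some finite word of outcomes. By the ergodic theorem, a test based on finitely many word frequencies accepts $e_i$, and rejects each alternative, with probability tending to one.

If all providers pass, recommend provider 1 for a number of periods drawn uniformly from $\{0,\dots,M_k-1\}$. Then repeat fresh $M_k$-period runs of $f_k$ until the epoch ends. If some provider fails, send the epoch's remaining consumers to a provider that passed, or to provider 1 if none did.

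Call the first $\ell_k=nk+M_k$ periods of epoch $k$ *exceptional*, and give that epoch length $k(\ell_1+\dots+\ell_{k+1})$. Exceptional periods then have density zero. At any other date of epoch $k$, the scheduled position in the run of $f_k$ is uniform. Under $e$, the audit fails with probability $o(1)$. Thus $u_t$, $d_t^{ij}$ and $P(A_t=i)$ are within $o(1)$ of their averages over one run of $f_k$, uniformly over these dates.

It follows that $U_T/T\to W^P$ and that every provider earns a nonnegative payoff. By (4), the subsidies $s_t^i=\max_j(-d_t^{ij})^+\le1$ tend to zero outside the exceptional periods, so they total $o(T)$. Attach a subsidy of 1 to any recommendation that has probability zero under $e$. Consumers then always obey.

Finally, suppose that one provider deviates. With probability tending to one, it fails the audit while the others pass. Its share tends to zero, so its payoff is at most zero. Hence $e$ is an equilibrium. $\square$

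## References

Chakraborty, S., L. Chen. 2024. Incentivized exploration of non-stationary stochastic bandits. arXiv:2403.10819.

Che, Y.-K., J. Hörner. 2018. Recommender systems as mechanisms for social learning. *Quarterly Journal of Economics* **133**(2) 871–925.

Frazier, P., D. Kempe, J. Kleinberg, R. Kleinberg. 2014. Incentivizing exploration. *ACM Conference on Economics and Computation.*

Hartline, J., B. Lucier. 2010. Bayesian algorithmic mechanism design. *ACM Symposium on Theory of Computing.*

Immorlica, N., J. Mao, A. Slivkins, Z. S. Wu. 2020. Incentivizing exploration with selective data disclosure. *ACM Conference on Economics and Computation.* arXiv:1811.06026.

Koh, A., R. Li. 2026. Balanced social learning. arXiv:2610.25814.

Kremer, I., Y. Mansour, M. Perry. 2014. Implementing the "wisdom of the crowd." *Journal of Political Economy* **122**(5) 988–1012.

Mansour, Y., A. Slivkins, V. Syrgkanis. 2020. Bayesian incentive-compatible bandit exploration. *Operations Research* **68**(4) 1132–1161.

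Mansour, Y., A. Slivkins, V. Syrgkanis, Z. S. Wu. 2022. Bayesian exploration: Incentivizing exploration in Bayesian games. *Operations Research* **70**(2) 1105–1127.

Meigs, E., F. Parise, A. Ozdaglar, D. Acemoglu. 2020. Optimal dynamic information provision in traffic routing. Working paper.

Papanastasiou, Y., K. Bimpikis, N. Savva. 2018. Crowdsourcing exploration. *Management Science* **64**(4) 1727–1746.

Radner, R. 1985. Repeated principal-agent games with discounting. *Econometrica* **53**(5) 1173–1198.

Ramalingam, R., O. Bastani, A. Roth. 2026. Prior-agnostic incentive-compatible exploration. arXiv:2602.20465.

Sellke, M., A. Slivkins. 2023. The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity. *Operations Research* **71**(5) 1706–1732.

Vasal, D., V. Subramanian, A. Anastasopoulos. 2018. Incentive design for learning in user-recommendation systems with time-varying states. arXiv:1804.05083.

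Whittle, P. 1988. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability* **25**(A) 287–298.
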